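# Spline Smoothing and the Exact Cost of an Unknown Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric regression with normal errors, the minimax linear spline over the class $\|f^{(q)}\|\le\alpha$ depends on the ratio $\alpha/\sigma$. The cost of knowing neither $\alpha$ nor $\sigma$ is determined when this ratio may be so large that the spline uses a fixed fraction of the $n$ degrees of freedom, in which case $\sigma^2$ has no uniformly consistent estimator. The results hold for quasi-uniform designs, over any range of ratios on which the degrees of freedom grow faster than $\log^5 n$ and remain below a fixed fraction of $n$. The smallest attainable factor over the minimax risk is found up to a term $o(1)$. Up to an explicit critical ratio the factor is one, and a single data-driven spline attains it. If the range starts at $o(n)$ degrees of freedom and passes the critical ratio by a fixed margin, no estimator attains the factor one. For equally spaced points, generalized cross-validation has limiting maximum risk $\sigma^2r/(1-r)$ when the limiting minimax risk is $\sigma^2r$, $0<r<1$.

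## 1. The model

Suppose that
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_1<\dots<x_n$ lie in an interval which may depend on $n$, and the errors are independent $N(0,\sigma^2)$. The response function satisfies $\|f^{(q)}\|\le\alpha$ in the $L^2$ norm, for a fixed integer $q\ge1$. The loss is
$$T(\hat f,f)=n^{-1}\sum_{i=1}^n(\hat f(x_i)-f(x_i))^2 .$$

Speckman (1985) found the minimax linear estimator for every design and every $\alpha$ and $\sigma$. It depends on the last two only through
$$t=\frac{\alpha^2}{E\|s_\varepsilon^{(q)}\|^2},$$
where $s_\varepsilon$ is the natural spline interpolating the errors. Thus $t$ compares the roughness of the signal with that of the noise. The maximum risk is $\sigma^2r(t)$, where $nr(t)$ is the trace of the smoother, or its degrees of freedom. Speckman also showed that a constrained form of generalized cross-validation (GCV) attains this risk asymptotically when $f$, $\sigma$ and the interval are fixed. In that setting $t\asymp n^{-2q}$ and $r(t)\to0$.

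The exact solution invites a question which those asymptotics leave out. *How large may $t$ be before there is a price for not knowing it?* Values of $t$ which do not tend to zero arise whenever a series is recorded for longer and longer at a fixed spacing, noise level and roughness per unit length. Part of the signal may then be indistinguishable from noise, and it is not evident that efficient adaptation is possible at all.

Section 2 defines a critical ratio $t^*$ as the largest $t$ for which
$$\frac{1+t}{1+u}+\frac{1-r(t)}{1-r(u)}\le2\qquad\text{for all }0\le u\le t. \tag{1.1}$$
For quasi-uniform designs $t^*$ is bounded away from zero. Sections 3 and 4 give matching lower and upper bounds for the cost of adapting to a bounded range $t_0\le t\le t_1$. They require $nr(t_0)/\log^5n\to\infty$ and an eigenvalue condition which all quasi-uniform designs satisfy. Adaptation is free if $t_1\le t^*$, even though the variance cannot be recovered. For quasi-uniform designs with $r(t_0)\to0$, it is not free once $t_1$ exceeds $t^*$ by a fixed amount. Section 5 shows, for equal spacing and fixed $t>0$, that GCV misses the minimax risk by exactly the factor $1/(1-r(t))$ in the limit.

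The asymptotic optimality of linear estimators among all estimators is due to Pinsker (1980), and in regression to Nussbaum (1985). Adaptation with the exact constant goes back to Efromovich and Pinsker (1984); for splines see Golubev and Nussbaum (1992). Related results on choosing a smoother are those of Li (1986), Kneip (1994), Beran and Dümbgen (1998) and Bellec and Yang (2020). These works yield the exact constant when $\sigma^2$ is known or can be estimated consistently.

The closest results for unknown variance are the oracle inequalities of Golubev (2011) and Baraud, Giraud and Huet (2014). The first contains a term due to the bias of the variance estimate, which need not be negligible when $t$ is fixed. The second has a leading constant larger than one. Neither decides whether the exact constant can be attained in the range considered here.

## 2. The minimax spline and the critical ratio

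Let $\varphi_1,\dots,\varphi_n$ be the Demmler–Reinsch (1975) basis for the natural splines of degree $2q-1$ with knots $x_i$. It satisfies
$$\sum_i\varphi_j(x_i)\varphi_k(x_i)=\delta_{jk},\qquad \int\varphi_j^{(q)}\varphi_k^{(q)}=\lambda_k\delta_{jk},$$
with $0=\lambda_1=\dots=\lambda_q<\lambda_{q+1}\le\dots\le\lambda_n$. Write $\langle a\rangle=n^{-1}\sum_ka_k$, take products of vectors coordinatewise, and let $|\cdot|$ be the Euclidean norm. Put $\omega_k=(\lambda_k/\langle\lambda\rangle)^{1/2}$, so that $\langle\omega^2\rangle=1$. Dependence on $n$ is usually suppressed.

The coefficients $z_k=\sum_iY_i\varphi_k(x_i)$ and $\beta_k=\sum_if(x_i)\varphi_k(x_i)$ satisfy
$$z_k=\beta_k+\sigma\xi_k,$$
with $\xi_k$ independent standard normal. The loss is $T=\langle(\hat\beta-\beta)^2\rangle$, and $t=\alpha^2/(\sigma^2\sum\lambda_k)$. Since natural splines are the interpolants of least roughness, the class $\|f^{(q)}\|\le\alpha$ corresponds exactly to
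$$\langle\omega^2\beta^2\rangle\le t\sigma^2. \tag{2.1}$$

For $t\ge0$, let $b(t)\ge\omega_{q+1}$ be the solution of $\langle\omega(b-\omega)_+\rangle=t$. This function is continuous and increasing. Define
$$c_k(t)=\min\{1,\omega_k/b(t)\},\qquad d_k(t)=1-c_k(t),\qquad r(t)=\langle d(t)\rangle .$$
The minimax spline is $\hat f_t=\sum d_k(t)z_k\varphi_k$. Its maximum risk over (2.1) is $\sigma^2r(t)$, and no linear estimator does better (Speckman, 1985, Theorem 3.2). The least favourable variances are $\tau_k^2(t)=d_k(t)/c_k(t)$ for $k>q$, and we put $\tau_k=0$ for $k\le q$. They satisfy $\langle\omega^2\tau^2(t)\rangle=t$.

**LEMMA 2.1.** *For $u,t\ge0$,*
$$r(t)=t/b(t)^2+\langle d(t)^2\rangle,\qquad 1-r(t)=t/b(t)^2+\langle c(t)^2\rangle, \tag{2.2a}$$
$$r(t)\le r(u)+(t-u)/b(u)^2, \tag{2.2b}$$
$$t/(1+t)\le r(t)<1, \tag{2.2c}$$
$$t\le b(t)\le\omega_n(1+t),\qquad |b(t)-b(u)|\ge|t-u|. \tag{2.2d}$$
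*In particular, $r$ is increasing and concave, with $r'=b^{-2}$.*

**PROOF.** The equation for $b$ reads $t/b^2=\langle cd\rangle$, which gives (2.2a). For each $k$ we have $c_k(u)^2\tau_k^2(t)+d_k(u)^2\ge d_k(t)$. Averaging, and using $c_k(u)\le\omega_k/b(u)$, gives (2.2b). Since $\langle c^2\rangle\le b^{-2}$, we have $r(t)\ge\langle tc^2+d^2\rangle\ge t/(1+t)$. Also $r(t)<1$ because $c_n>0$. Finally, $1/\omega_n\le\langle\omega\rangle\le1$, so $\langle\omega(b-\omega)_+\rangle$ lies between $b/\omega_n-1$ and $b$ and has slope at most one in $b$. This proves (2.2d). ∎

For any estimator $\hat f$, let $\rho(\hat f,t)$ be the supremum of $\sigma^{-2}ET(\hat f,f)$ over all $\sigma>0$ and all $f$ satisfying (2.1). The *cost of adaptation* to the range $[t_0,t_1]$ is
$$C_n=\inf_{\hat f}\ \sup_{t_0\le t\le t_1}\frac{\rho(\hat f,t)}{r(t)} .$$
The infimum is over all estimators, and $t_0,t_1$ may depend on $n$.

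**ASSUMPTION 2.2.**

(a) $\log(\lambda_n/\lambda_{q+1})=O(\log n)$ and $\lambda_n\log^4n/\sum\lambda_k\to0$.

(b) $nr(t_0)/\log^5n\to\infty$ and $t_1=O(1)$.

A sequence of designs is *quasi-uniform* if the ratio of the largest to the smallest gap $x_{i+1}-x_i$ is bounded. The next lemma collects eigenvalue estimates of a familiar kind (cf. Utreras, 1983, 1988).

**LEMMA 2.3.** (a) *For quasi-uniform designs, $\omega_k\asymp(k/n)^q$ uniformly in $q<k\le n$.*

(b) *For $x_i=i$, the empirical distribution of the $\lambda_k$ converges to the law of*
$$\ell(\theta)=\Big\{\sum_{j\in\mathbb Z}(\theta+2\pi j)^{-2q}\Big\}^{-1},\qquad\theta\text{ uniform on }[0,\pi],$$
*and $\lambda_n\to\max\ell$.*

**PROOF.** This is given in the Appendix. ∎

Thus quasi-uniform designs satisfy Assumption 2.2(a). For them $t_0\asymp n^{-2q}$ gives $nr(t_0)\asymp n^{1/(2q+1)}$, so the range may begin in the classical setting.

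We now define the quantity which will turn out to equal $C_n$. For $0\le u\le t$ and $0\le\kappa\le1$, let
$$L(u,t,\kappa)=r(u)+\Big\{(1-\kappa)^2+\kappa^2\,\frac{t-u}{1+u}\Big\}(1-r(u)). \tag{2.3}$$
To interpret (2.3), suppose that the data look least favourable for the ratio $u$, while the true ratio is $t$ because some of the apparent noise is signal. Then $\sigma^2L$ is the risk of $\kappa\hat f_u+(1-\kappa)s_Y$, where $s_Y$ is the natural spline interpolating the data. Put
$$M(u,t,\kappa)=\max\Big\{\frac{L(u,u,\kappa)}{r(u)},\ \frac{L(u,t,\kappa)}{r(t)}\Big\},$$
$$A_n=\max_{t_0\le u\le t_1}\ \min_{0\le\kappa\le1}M(u,t_1,\kappa). \tag{2.4}$$
Always $M\ge1$, and $M(u,t,1)\le2+t$ by (2.2c). Hence $1\le A_n\le2+t_1$. Condition (1.1) says that $L(u,t,1)\le r(t)$, or equivalently $M(u,t,1)=1$, for all $u\le t$.

**LEMMA 2.4.** *The following hold for every design.*

(a) *$M(u,t,\kappa)$ is nondecreasing in $t\ge u$.*

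(b) *The values of $t$ satisfying (1.1) form an interval $[0,t^*]$, and $\langle\omega(1-\omega)_+\rangle\le t^*<1$.*

(c) *If $t>t^*$ and $\Delta>0$, there is a $u<t$ with*
$$L(u,t+\Delta,1)-r(t+\Delta)\ge\Delta^2/b(t+\Delta)^3 .$$

**PROOF.** Let $u\le t\le t'$ and $A=M(u,t',\kappa)$. The function $s\mapsto Ar(s)-L(u,s,\kappa)$ is concave and is nonnegative at $u$ and $t'$, hence at $t$. This proves (a).

By (a) and continuity, (1.1) defines a closed interval containing zero. If $b(t)\le1$, then $r(t)-r(u)\ge t-u$ for $u\le t$, and (1.1) holds. If $t\ge1$, then $L(0,t,1)\ge1>r(t)$, and it fails. This proves (b).

For (c), put $D(s)=L(u,s,1)-r(s)$, with $u<t$ chosen so that $D(t)>0$. The function $D$ is convex and vanishes at $u$, so $D'(t)>0$. For $t\le s\le t+\Delta$, (2.2d) gives
$$D'(s)\ge b(t)^{-2}-b(s)^{-2}\ge2(s-t)/b(t+\Delta)^3 .$$
Integrating proves (c). ∎

By Lemmas 2.3(a) and 2.4(b), $t^*$ is bounded away from zero for quasi-uniform designs.

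From now on,
$$\delta=1/\log n,\qquad m=\lceil\log^4n\rceil,$$
and $n$ is taken sufficiently large. Assumption 2.2 gives $m\omega_n^2/n\to0$ and $m/(\delta n)=o(r(t_0))$.

## 3. The lower bound

The argument uses two priors, with different noise levels, under which the data have the same law. Hiding a white signal in the noise is a standard device; see, for example, Collier, Comminges, Tsybakov and Verzelen (2018) for the effect of an unknown variance in sparse models. Here the device is combined with Pinsker's prior, and the two risks are traded against each other in the spirit of Brown and Low (1996).

**THEOREM 3.1.** *Under Assumption 2.2, $C_n\ge A_n-o(1)$.*

**PROOF.** Let $u$ attain the maximum in (2.4). Since $L$ is convex in $\kappa$, the minimax theorem provides $p\in[0,1]$ such that
$$p\,\frac{L(u,u,\kappa)}{r(u)}+(1-p)\frac{L(u,t_1,\kappa)}{r(t_1)}\ge A_n,\qquad0\le\kappa\le1. \tag{3.1}$$

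Set $\tilde\tau_k=0$ at $m$ indices where $\omega_k^2\tau_k^2(u)$ is largest, and $\tilde\tau_k^2=(1-\delta)\tau_k^2(u)$ elsewhere. Then $\omega_k^2\tilde\tau_k^2\le nu/m$ for all $k$. Put $\tilde c_k=1/(1+\tilde\tau_k^2)$ and $\tilde r=1-\langle\tilde c\rangle$. We have
$$(1-\delta)r(u)-(m+q)/n\le\tilde r\le r(u). \tag{3.2}$$
Let $\eta=(t_1-u)/(1+u)$ and $h=1+(1-\delta)\eta$. Consider two models with independent coordinates:
$$\begin{aligned}
\text{model 0:}&\quad\sigma^2=h,&&\beta_k\sim N(0,\,h\tilde\tau_k^2),\\
\text{model 1:}&\quad\sigma^2=1,&&\beta_k\sim N(0,\,h\tilde\tau_k^2+h-1).
\end{aligned}$$
In both, $z_k\sim N(0,h/\tilde c_k)$. They can therefore be realized with a common $z$, by setting
$$\beta^0=z-\tilde cz+U^0,\qquad\beta^1=z-\tilde cz/h+U^1 .$$
Here $U^0$ and $U^1$ are independent of $z$. Their coordinates are independent centered normal variables with variances $h(1-\tilde c_k)$ and $1-\tilde c_k/h$, respectively.

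Let $G$ be the event that $\langle\omega^2(\beta^0)^2\rangle\le hu$ and $\langle\omega^2(\beta^1)^2\rangle\le t_1$. Note that $hu+\eta\le t_1$. Each of the two averages is a sum of independent squared centered normal variables. Its mean is at most $1-\delta$ times the stated bound, and the mean of each term is at most $1/m$ times that bound. Chebyshev's inequality gives $P(G^c)\le4/(m\delta^2)\to0$.

Now let $\hat\beta=z-g(z)$ be any estimator, and put
$$w_0=\frac{p}{nhr(u)},\qquad w_1=\frac{1-p}{nr(t_1)} .$$
By the definition of $G$,
$$\sup_{t_0\le t\le t_1}\frac{\rho(\hat f,t)}{r(t)}\ge E\big[\{w_0|\hat\beta-\beta^0|^2+w_1|\hat\beta-\beta^1|^2\}1_G\big]. \tag{3.3}$$
Write $D^0=g-\tilde cz$ and $D^1=g-\tilde cz/h$. Let $N_j$ be the component of $U^j$ in the direction of $D^j$, with $N_j=0$ if $D^j=0$. Conditioning on $z$ shows that $EN_0^2\le h$ and $EN_1^2\le1$. Moreover,
$$|\hat\beta-\beta^j|^2=|D^j+U^j|^2\ge|U^j|^2+(1-\delta)|D^j|^2-N_j^2/\delta .$$
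For each $z$, the quantity $w_0|D^0|^2+w_1|D^1|^2$ is smallest at $g=\kappa\tilde cz$, where $\kappa=(w_0+w_1/h)/(w_0+w_1)\in(0,1]$. Hence the right side of (3.3) is at least
$$(1-\delta)E[W1_G]-\frac1{\delta nr(u)},$$
where
$$W=w_0\{|U^0|^2+(1-\kappa)^2|\tilde cz|^2\}+w_1\{|U^1|^2+(\kappa-1/h)^2|\tilde cz|^2\}.$$

Since $W$ is a nonnegative quadratic form in centered normal variables, $EW^2\le3(EW)^2$. Thus $E[W1_G]=(1-o(1))EW$ by the Cauchy–Schwarz inequality. Using $E|\tilde cz|^2=nh(1-\tilde r)$, we obtain
$$EW=p\,\frac{\tilde r+(1-\kappa)^2(1-\tilde r)}{r(u)}+(1-p)\,\frac{\tilde r+\{(1-\kappa)^2+\kappa^2(h-1)\}(1-\tilde r)}{r(t_1)} .$$
By (3.1) and (3.2), this is at least $(1-o(1))A_n$. None of the error terms depends on the estimator, and the theorem follows. ∎

**REMARK 3.2.** When $t_0=t_1=t$ the proof uses only $\sigma=1$. So $\sigma^2r(t)$ is asymptotically the minimax risk among all estimators when both $\alpha$ and $\sigma$ are known, as in Pinsker's theorem. With $u=0$ and $\tilde\tau=0$, the two models show that no estimator satisfies $\hat\sigma^2/\sigma^2\to1$ in probability uniformly over (2.1) unless $t\to0$.

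## 4. The adaptive estimator

Although $\sigma^2$ cannot be estimated, it can be bounded from above, and so the ratio can be bounded from below. We tune the spline to this lower bound. Let
$$s^2=(1+4\delta)\min_{0\le j\le n-m}\frac1{n-j}\sum_{k>j}z_k^2, \tag{4.1}$$
$$\hat u=\max_{1\le j\le n}\frac1n\Big\{\sum_{k\le j}\omega_k^2\Big(\frac{z_k^2}{s^2}-1\Big)-m\omega_j^2\Big\}. \tag{4.2}$$
The term $j=1$ shows that $\hat u\ge0$. The averages in (4.1) are the high-component variance estimates used by Beran (2000). One-sided bounds for quantities which cannot be estimated were studied by Donoho (1988).

The first estimator is
$$\hat f^*=\hat f_{\hat u}.$$
It requires no knowledge of $\alpha$, $\sigma$, $t_0$ or $t_1$.

For the second, let $\kappa(u)$ attain the minimum in (2.4). It is unique and continuous in $u$ by strict convexity. Let $\tilde u$ be the point of $[t_0,t_1]$ nearest to $\hat u$, and put
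$$\hat f^{**}=\kappa(\tilde u)\hat f_{\tilde u}+(1-\kappa(\tilde u))s_Y .$$

**THEOREM 4.1.** *Under Assumption 2.2, uniformly for $t_0\le t\le t_1$,*
$$\rho(\hat f^*,t)/r(t)\le\max_{0\le u\le t}M(u,t,1)+o(1), \tag{4.3a}$$
$$\rho(\hat f^{**},t)/r(t)\le A_n+o(1). \tag{4.3b}$$
*Consequently $C_n=A_n+o(1)$.*

The proof rests on two lemmas. Both estimators are scale equivariant, so we take $\sigma=1$. Fix $t\in[t_0,t_1]$ and $\beta$ satisfying (2.1). All error terms below are uniform in $t$ and $\beta$.

Let $T(u,\kappa)$ be the loss of $\kappa\hat f_u+(1-\kappa)s_Y$. For nonrandom $u$ and $\kappa$, with $c=c(u)$, its mean is
$$\begin{aligned}R(u,\kappa)&=\kappa^2\langle c^2\beta^2\rangle+\langle(1-\kappa c)^2\rangle\\&=\kappa^2\langle c^2(1+\beta^2)\rangle-2\kappa(1-r(u))+1.\end{aligned} \tag{4.4}$$

If $y\sim N(\theta,1)$ and $x<1/2$, then
$$\log Ee^{xy^2}=-\tfrac12\log(1-2x)+\frac{x\theta^2}{1-2x}\le\frac{x(1+\theta^2)}{1-2x}.$$
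Let $X$ be a sum of independent squares of this kind, with weights in $[0,1]$. The exponential Markov inequality with $x=\pm\delta/4$ shows that
$$|X-EX|\le\delta(EX+m) \tag{4.5}$$
except with probability at most $2\exp(-\delta^2m/4)$.

Let $\Pi_j$ be the orthogonal projection on the span of the three vectors
$$(\omega_k\beta_k1_{k\le j})_k,\qquad(\omega_k^2\beta_k1_{k\le j})_k,\qquad(\beta_k1_{k>j})_k .$$
Let $\Omega$ be the event that (4.5) holds, for every $j$, for each of
$$\sum_{k>j}z_k^2,\qquad\sum_{k\le j}\xi_k^2,\qquad|\Pi_j\xi|^2,\qquad\sum_{k\le j}(\omega_k/\omega_j)^2z_k^2\quad(j>q).$$
Since $\delta^2m\ge\log^2n$, the probability of $\Omega^c$ tends to zero faster than any power of $1/n$.

The first lemma treats monotone weights by reduction to partial sums, as in Lemma 4.4 of Speckman (1985).

**LEMMA 4.2.** *On $\Omega$, for all $u\ge0$ and $0\le\kappa\le1$,*
$$|T(u,\kappa)-R(u,\kappa)|\le2\delta R(u,\kappa)+2m/(\delta n).$$
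*Also $E[\sup_{u,\kappa}T(u,\kappa)1_{\Omega^c}]=o(1/n)$.*

**PROOF.** We have
$$T-R=\langle(1-\kappa c)^2(\xi^2-1)\rangle-2\kappa\langle(1-\kappa c)c\beta\xi\rangle .$$
The weights $(1-\kappa c_k)^2$ are nonincreasing and at most one. Summation by parts bounds the absolute value of the first term by $\delta R+\delta m/n$.

The vector $(1-\kappa c)c\beta$ lies in the range of $\Pi_j$, where $j$ is the number of $\omega_k\le b(u)$. On $\Omega$ we have $|\Pi_j\xi|^2\le3+\delta(3+m)\le m$. So the absolute value of the second term is at most $2(mR/n)^{1/2}\le\delta R+m/(\delta n)$.

Finally, $T(u,\kappa)\le2\langle\xi^2\rangle+2t/\omega_{q+1}^2$, and $\omega_{q+1}^{-2}\le\lambda_n/\lambda_{q+1}$ is at most a power of $n$. The last assertion follows from the Cauchy–Schwarz inequality. ∎

The next lemma is the main step. It shows that, up to a factor $1+o(1)$, no signal is worse than those used in Section 3.

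**LEMMA 4.3.** *On $\Omega$ we have $\hat u\le t$ and, uniformly for $\hat u\le u\le t$ and $0\le\kappa\le1$,*
$$R(u,\kappa)\le(1+o(1))\,r(t)\,M(u,t,\kappa).$$

**PROOF.** Put
$$S_j=\frac1n\sum_{k\le j}\omega_k^2,\quad B_j=\frac1n\sum_{k\le j}\omega_k^2\beta_k^2,\quad Q_j=\frac1n\sum_{k\le j}\omega_k^2z_k^2,\quad e_j=\frac{m\omega_j^2}{n},$$
with all four equal to zero at $j=0$. Then $S_n=1$, $B_n\le t$ and $e_n\to0$. Define
$$\eta_0=\min_{0\le j\le n-m}\frac1{n-j}\sum_{k>j}\beta_k^2,\qquad h_0=1+\eta_0 .$$
On $\Omega$, each average in (4.1) is within a factor $1\pm2\delta$ of its mean. For $\delta\le1/8$ we therefore have
$$(1+\delta)h_0\le s^2\le(1+7\delta)h_0,\qquad|Q_j-B_j-S_j|\le\delta(B_j+S_j+e_j). \tag{4.6}$$
It follows from (4.2) that
$$h_0\hat u\le\max_j(B_j-\eta_0S_j), \tag{4.7}$$
and in particular $\hat u\le t$.

Every tail sum $\sum_{k>i}(\beta_k^2-\eta_0)$ is at least $-m\eta_0$. The sequence $\omega_k^21_{k>j}$ is nondecreasing in $k$, so summation by parts gives
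$$\frac1n\sum_{k>j}\omega_k^2(\beta_k^2-\eta_0)\ge-\eta_0e_n .$$
Thus $B_j-\eta_0S_j\le t-\eta_0+\eta_0e_n$. With (4.7) this yields $h_0(1+\hat u)\le1+t+h_0e_n$, and hence
$$h_0\le\frac{1+t}{(1+\hat u)(1-e_n)}. \tag{4.8}$$

In the other direction, (4.2) says that $Q_j\le s^2(\hat u+S_j+e_j)$ for every $j$. By (4.6),
$$(1-\delta)(B_j+S_j)\le(1+8\delta)h_0(\hat u+S_j+e_j).$$
Define $\nu\to0$ by $1+\nu=(1+8\delta)/\{(1-\delta)(1-e_n)\}$. Since $(u+S_j)/(1+u)$ is nondecreasing in $u$, (4.8) gives
$$B_j+S_j\le(1+\nu)(1+t)\Big\{\frac{u+S_j}{1+u}+e_j\Big\},\qquad u\ge\hat u. \tag{4.9}$$

Fix $u\in[\hat u,t]$ and let $w_k=\min\{b(u)^{-2},\omega_k^{-2}\}$. These weights are nonincreasing, with $w_1=b(u)^{-2}$ and $w_k\omega_k^2=c_k(u)^2$. The inequality $1-1/x\le\log x$ and Assumption 2.2 show that
$$\zeta:=\sum_kw_k(e_k-e_{k-1})\le\frac mn\Big(1+\log\frac{\lambda_n}{\lambda_{q+1}}\Big)=o(r(t)).$$
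There are now two cases.

Suppose first that $r(t)\ge\sqrt\nu$. Multiply (4.9) by $w_j-w_{j+1}$, where $w_{n+1}=0$, and sum over $j$. By (2.2a),
$$\langle c(u)^2(1+\beta^2)\rangle\le(1+\nu)(1+t)\Big\{\frac{1-r(u)}{1+u}+\zeta\Big\}.$$
Substitution in (4.4) gives $R(u,\kappa)\le L(u,t,\kappa)+O(\nu+\zeta)$. The remainder is $o(r(t))$, as required.

Suppose next that $r(t)<\sqrt\nu$. Then $t\le2\sqrt\nu$ by (2.2c). With $\mu=4\sqrt\nu$, (4.9) implies
$$B_j\le(1+\mu)(u+e_j)+\mu S_j. \tag{4.10}$$
Let $w_k'=(w_k-b(t)^{-2})_+$. These weights are nonincreasing and satisfy
$$w_k-w_k'\le b(t)^{-2},\qquad w_k'\omega_k^2\le(1-\omega_k^2/b(t)^2)_+\le2d_k(t).$$
Sum (4.10) by parts against $w'$, and use $B_n\le t$ for the remaining weights $w-w'$. This gives
$$\langle c(u)^2\beta^2\rangle\le\frac t{b(t)^2}+(1+\mu)\Big\{\frac u{b(u)^2}-\frac u{b(t)^2}+\zeta\Big\}+2\mu r(t).$$
Add $\langle d(u)^2\rangle$ and apply (2.2a), and then (2.2b) with $u$ and $t$ interchanged:
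$$R(u,1)\le r(u)+\frac{t-u}{b(t)^2}+3\mu r(t)+2\zeta\le(1+o(1))r(t).$$
Finally,
$$R(u,\kappa)=\kappa^2R(u,1)+2\kappa(1-\kappa)r(u)+(1-\kappa)^2,$$
and $L(u,u,\kappa)$ is the same expression with $r(u)$ in place of $R(u,1)$. Since $r(u)\le r(t)$, it follows that
$$R(u,\kappa)\le(1+o(1))\,r(t)L(u,u,\kappa)/r(u).$$
This proves the lemma. ∎

**PROOF OF THEOREM 4.1.** On $\Omega$, both $\hat u$ and $\tilde u$ lie in $[\hat u,t]$. Lemmas 4.2 and 4.3 with $(u,\kappa)=(\hat u,1)$ give (4.3a). With $(u,\kappa)=(\tilde u,\kappa(\tilde u))$ they give (4.3b), because Lemma 2.4(a) shows that
$$M(\tilde u,t,\kappa(\tilde u))\le M(\tilde u,t_1,\kappa(\tilde u))\le A_n .$$
The last assertion follows from Theorem 3.1. ∎

We can now read off when adaptation is free.

**THEOREM 4.4.** *Let Assumption 2.2 hold.*

(a) *If $t_1\le t^*$, then $C_n\to1$, and $\rho(\hat f^*,t)\le(1+o(1))r(t)$ uniformly on $[t_0,t_1]$.*

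(b) *If the designs are quasi-uniform, $r(t_0)\to0$ and $\liminf(t_1-t^*)>0$, then $\liminf C_n>1$.*

(c) *If $r(t_0)\to0$ and $t_1\ge1$, then $C_n=t_1/r(t_1)+o(1)$, and $\hat f^*$ attains this value.*

**PROOF.** Part (a) follows from (4.3a) and $A_n\ge1$.

For (b), $b(t_1)$ is bounded by Lemma 2.3(a) and (2.2d). Lemma 2.4(c) then provides a constant $a>0$ and, for large $n$, a point $u\le t_1$ with $L(u,t_1,1)\ge r(t_1)+2a$. If $u<t_0$, replace it by $t_0$. This changes $L$ by $o(1)$, since $r(t_0)\to0$ and hence $t_0\to0$. So we may assume that $u\in[t_0,t_1]$ and $L(u,t_1,1)\ge r(t_1)+a$. With $x=(1-\kappa)(1-r(u))$, (2.3) gives
$$M(u,t_1,\kappa)\ge1+\max\{x^2,\ a-2t_1x\}.$$
The right side is bounded away from one, uniformly in $\kappa$.

For (c), $L(u,t,1)\le r(u)+t_1(1-r(u))\le t_1$. By Lemma 2.4(a), the maximum in (4.3a) is therefore at most $t_1/r(t_1)$. Conversely, $L(t_0,t_0,\kappa(t_0))\le A_nr(t_0)\to0$, so $\kappa(t_0)\to1$. Hence $L(t_0,t_1,\kappa(t_0))=t_1+o(1)$, and $A_n\ge t_1/r(t_1)-o(1)$. ∎

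## 5. Generalized cross-validation

In this section the points are equally spaced. By Lemma 2.3(b), the $\omega_k$ have a continuous limit distribution with support $[0,\bar\omega]$, where $\bar\omega=\lim\omega_n>1$. Consequently $r$ converges, uniformly on bounded intervals, to the function $r_\infty$ defined by averaging over this distribution.

Index the minimax splines by their cutoff $b$, and write $c^b_k=\min\{1,\omega_k/b\}$ and $g(b)=\langle c^b\rangle$. The criterion of Craven and Wahba (1979) is
$$V(b)=\langle(c^b)^2z^2\rangle/g(b)^2 .$$
It is constant for $b\le\omega_{q+1}$ and for $b\ge\omega_n$. Let $\hat b$ minimize it over $[\omega_{q+1},\omega_n]$, and let $\hat f^{\,\mathrm{GCV}}$ be the corresponding spline.

**THEOREM 5.1.** *For equally spaced points and each fixed $t>0$,*
$$\lim_{n\to\infty}\rho(\hat f^{\,\mathrm{GCV}},t)=\frac{r_\infty(t)}{1-r_\infty(t)} .$$

**PROOF.** Take $\sigma=1$ and $\beta$ satisfying (2.1). Write $r=r(t)$, $b^*=b(t)$, $v=1+\beta^2$ and
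$$\bar V(b)=EV(b)=\langle(c^b)^2v\rangle/g(b)^2 .$$
For $b\le\omega_n$, $g(b)\ge\omega_n^{-2}$ is bounded away from zero. If $j$ is the number of $\omega_k\le b$, the numerator of $V$ is $Q_j/b^2+n^{-1}\sum_{k>j}z_k^2$. Hence, on $\Omega$,
$$V(b)=(1+o(1))\bar V(b)\quad\text{uniformly on }[\omega_{q+1},\omega_n]. \tag{5.1}$$

We begin with the upper bound, and by Lemma 4.2 we may work on $\Omega$. Since $\bar V$ is constant beyond $\omega_n$, (5.1) and (2.2a) give
$$\bar V(\hat b)\le\bar V(b^*)+o(1)\le\frac1{1-r}+o(1). \tag{5.2}$$
We claim that $\hat b\le b^*+o(1)$. Let $H(b)$ be the fraction of the $\omega_k$ exceeding $b$. Away from the points $\omega_k$, differentiation gives
$$\bar V'(b)=\frac{2\big\{b\langle v1_{\omega>b}\rangle\langle\omega1_{\omega\le b}\rangle-H(b)\langle\omega^2v1_{\omega\le b}\rangle\big\}}{\langle\min(\omega,b)\rangle^3}.$$
The denominator is at most one. Using $v\ge1$ and (2.1), we find for $b>b^*$ that
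$$\bar V'(b)\ge2H(b)\{\langle\omega(b-\omega)_+\rangle-t\}\ge2H(b)\,t\,(b-b^*)/b^* .$$
Suppose $\hat b\ge b^*+2\Delta$ for a fixed $\Delta>0$. Integration over $[b^*,b^*+\Delta]$, together with the monotonicity of $\bar V$ beyond $b^*$, gives
$$\bar V(\hat b)-\bar V(b^*)\ge H(\omega_n-\Delta)\,t\Delta^2/b^* .$$
This is bounded away from zero, contrary to (5.2). The claim follows.

Since $bg(b)$ is nondecreasing, $g$ is nonincreasing and $b^*\ge t$, the claim implies $1-r-o(1)\le g(\hat b)\le1$. By Lemma 4.2, (4.4) and (5.2), the loss on $\Omega$ is at most
$$\frac{g(\hat b)^2}{1-r}-2g(\hat b)+1+o(1)=r+\frac{\{g(\hat b)-(1-r)\}^2}{1-r}+o(1)\le\frac r{1-r}+o(1).$$

For the lower bound, fix $a$ with $t/\bar\omega^2<a<r_\infty(t)/(1-r_\infty(t))$. Such values exist by (2.2c). Let $k$ be the largest index with $\omega_k^2\le t/a$. Then $t':=a\omega_k^2\le t$ and $t'\to t$. Take $\beta_k^2=na$ and all other coefficients zero. For this signal, $\bar V(\omega_{q+1})\to1+a$.

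If $b\ge\omega_k$, then $\langle(c^b)^2\beta^2\rangle=t'/b^2\ge\langle(c^b)^2\tau^2(t')\rangle$. The Cauchy–Schwarz inequality gives
$$\bar V(b)\ge\frac1{ng(b)^2}\sum_{i>q}\frac{(c_i^b)^2}{c_i(t')}\ge\frac1{1-r(t')} .$$
The limit of the right side exceeds $1+a$. By (5.1), $\hat b<\omega_k$ on $\Omega$ for large $n$. The $k$th coefficient is then estimated by zero, and the loss is at least $a$. Letting $a$ increase to its upper limit completes the proof. ∎

Thus, for every fixed $t>0$ with $t<\liminf t^*$, GCV is inefficient although another choice of the smoothing parameter in the same family is efficient. There is no conflict with the optimality of GCV for ridge regression in proportional dimensions (Hastie, Montanari, Rosset and Tibshirani, 2022), which concerns prediction at a new random covariate.

## 6. Remarks

For equally spaced points, $t^*$ converges to the number $t^*_\infty$ defined by (1.1) with $r_\infty$ in place of $r$. Indeed, a strict violation of the limiting condition persists for large $n$. Conversely, by Lemma 2.4(c), violations at $t$ for infinitely many $n$ produce a limiting violation at every larger ratio.

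For $q=1$ we have $\ell(\theta)=4\sin^2(\theta/2)$. When the spline retains a fraction $2\phi/\pi$ of the coefficients,
$$t=\frac2\pi(2\sin\phi-\sin\phi\cos\phi-\phi),\qquad r_\infty(t)=\frac2\pi\Big(\phi-\tan\frac\phi2\Big).$$
For $q=2$ we have $\ell(\theta)=12(1-\cos\theta)^2/(2+\cos\theta)$. Numerical evaluation of (1.1) gives the following approximate values at the critical ratio. They are not used in any proof.

| $q$ | $t_\infty^*$ | $\alpha^2/(n\sigma^2)$ at unit spacing | $r_\infty$ | coefficients retained | GCV risk / minimax risk |
|---|---|---|---|---|---|
| 1 | 0.22 | 0.44 | 0.34 | 80% | 1.5 |
| 2 | 0.32 | 4.6 | 0.55 | 86% | 2.2 |

So cubic splines can be tuned without asymptotic loss until they use somewhat more than half of the degrees of freedom. At that point the data cannot distinguish variances which differ by about 30 percent, and GCV has more than twice the minimax risk.

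The sequences $\delta$ and $m$ in (4.1) and (4.2) were chosen to keep the proofs short. They are far too conservative for samples of moderate size, and we make no claim about performance there. Normality is used in both bounds.

## APPENDIX

**PROOF OF LEMMA 2.3.** (a) The $\omega_k$ do not change when the design is rescaled, so assume that all gaps lie in $[1,C]$. Let $k>q$.

Divide $[x_1,x_n]$ into $\lfloor(k-1)/q\rfloor$ intervals of equal length $l$. Then $1\le l=O(n/k)$. Require a spline $f$ and its first $q-1$ derivatives to vanish at the left end of each interval. This imposes at most $k-1$ linear conditions. By Taylor's formula, such a spline satisfies
$$\sum_if(x_i)^2\le(l+1)\,l^{2q-1}\|f^{(q)}\|^2 .$$
The Courant–Fischer theorem gives $\lambda_k\ge l^{-2q}/2$.

For the reverse inequality, form $k$ groups of $N=\lfloor n/k\rfloor$ consecutive design points. Place on each group a smooth bump of width of order $N$, with the supports disjoint. The bumps can be chosen so that $\|f^{(q)}\|^2=O(N^{1-2q})$ while $\sum_if(x_i)^2$ is at least of order $N$. Passing to their interpolating natural splines, the Courant–Fischer theorem gives $\lambda_k=O(N^{-2q})$.

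Hence $\lambda_k\asymp(k/n)^{2q}$ and $\langle\lambda\rangle\asymp1$.

(b) Let $D$ be the $(n-q)\times n$ matrix of $q$th differences. Each such difference of $f$ is the integral of $f^{(q)}$ against a cardinal B-spline of order $q$. If $\Gamma$ is the Gram matrix of these B-splines, the least value of $\|f^{(q)}\|^2$ among interpolants of $y$ is $y'D'\Gamma^{-1}Dy$. Thus the nonzero $\lambda_k$ are the eigenvalues of the pencil $(DD',\Gamma)$.

These are banded Toeplitz matrices with symbols
$$(2\sin(\theta/2))^{2q}\qquad\text{and}\qquad(2\sin(\theta/2))^{2q}/\ell(\theta),$$
the second of which is strictly positive. They are principal submatrices of the $n\times n$ circulants with the same symbols. The circulant pencil has eigenvalues $\ell(2\pi j/n)$, $j=0,\dots,n-1$. By interlacing, $\lambda_n\le\max\ell$, and the two eigenvalue counting functions differ by at most $q$. Both assertions follow. ∎
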